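# Online Non-Convex Learning in Infinite Dimensions: A Sharp Threshold for Following the Perturbed Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the guarantees of Follow the Perturbed Leader (FTPL) for non-convex Lipschitz losses can be freed from the dimension. Consider domains in $\ell^1$ that lie in a box with summable edges and have metric entropy at most $\epsilon^{-p}$. For $p<1$, FTPL has regret $O(T^{-1/2})$, and for $p=1$ its rate is still polynomial. For every $p>1$, we construct a domain on which any learner needs $\exp(\Omega(\epsilon^{-p}))$ rounds or oracle calls to reach regret $\epsilon$, as many as enumerating a net. This happens although the minimax regret is $O(T^{-1/2})$ for all $p<2$. In dimension $d$, for $1<p\le 2$, we show that the best regret of an oracle-efficient learner is $d^{\frac{p-1}{4(p+1)}+o(1)}T^{-1/2}$, and that Gaussian FTPL attains it.

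## 1 Introduction

In this work, we ask when an offline optimization oracle helps an online learner whose domain has very large or infinite dimension. The learner picks a point in each round, suffers a Lipschitz but possibly non-convex loss, and competes with the best fixed point. Its oracle minimizes a combination of the past losses plus a linear function. Agarwal et al. (2019) showed that this oracle makes online learning in $\mathbb R^d$ polynomially equivalent to statistical learning. Suggala and Netrapalli (2019) then proved that FTPL attains the optimal rate $T^{-1/2}$, with a factor polynomial in $d$.

Suggala and Netrapalli also remark, without proof, that their bounds extend to the sequence space $\ell^1$. For a domain inside a box with edges $D_i$, they propose to replace $d$ by the *effective dimension* $\sum_iD_i/\max_iD_i$. Some further assumption is needed for this. For large $d$, the cube $[0,1/d]^d$ contains $2^T$ points at constant $\ell_1$ distance from each other, which forces constant regret. Yet adding one edge of length $1$ brings its effective dimension down to $2$.

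The natural assumption to add is a bound on metric entropy. If the entropy at scale $\epsilon$ is at most $\epsilon^{-p}$ with $p<2$, a learner with unrestricted access to the losses has regret $O(T^{-1/2})$. We show that the oracle-based theory extends exactly up to $p=1$. Beyond this point the failure is not specific to FTPL: there are domains on which no use of the oracle improves on exhaustive search. We also determine the power of $d$ through which this failure appears in finite dimensions.

## 2 Problem Setup and Main Results

Let $\mathcal X$ be a compact subset of $\ell^1$ or of $\mathbb R^d$, known to the learner. An oblivious adversary fixes losses $f_1,\dots,f_T:\mathcal X\to\mathbb R$, each $1$-Lipschitz with respect to $\|\cdot\|_1$. In round $t$ the learner predicts $x_t\in\mathcal X$ and is told $f_t(x_t)$. Writing $f_{1:t}=\sum_{i\le t}f_i$, its regret is
$$\frac1T\sum_{t=1}^Tf_t(x_t)-\frac1T\min_{x\in\mathcal X}f_{1:T}(x).$$

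**Domains.** We call $\mathcal X$ *boxed* if it lies in a product of intervals of lengths $D_i$ with $\sum_iD_i\le1$. Up to scaling, this says that the effective dimension is finite. We say that $\mathcal X$ has *entropy exponent* $p$ if, for every $\epsilon\in(0,1]$, it has an $\epsilon$-net $\mathcal N_\epsilon\subseteq\mathcal X$ in the $\ell_1$ norm with $\log|\mathcal N_\epsilon|\le\epsilon^{-p}$.

**Oracles.** Before predicting in round $t$, the learner may make two kinds of calls.

- A *value call* at $x\in\mathcal X$ returns $(f_1(x),\dots,f_{t-1}(x))$.
- An *optimization call* takes real weights $\mu_1,\dots,\mu_{t-1}$ and any sequence $\sigma$ for which $\langle\sigma,\cdot\rangle$ is defined and continuous on $\mathcal X$. It returns an exact minimizer of $\sum_{i<t}\mu_if_i(x)-\langle\sigma,x\rangle$.

A *$Q$-call learner* makes at most $Q$ calls in total, whatever answers it receives. It may be randomized and adaptive, and all its other computation is free. The model includes FTPL with any law of linear noise, and optimistic FTPL with any guess that is a linear combination of past losses. Some restriction on the objective is necessary, since an oracle accepting arbitrary functions can simulate exponential weights.

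Our upper bounds hold for any measurable way of breaking ties. In our lower bounds $\mathcal X$ is countable, and the oracle returns the first minimizer in a fixed enumeration known to the learner.

**Gaussian FTPL.** Given a continuous map $\phi:\mathcal X\to\mathbb R^m$ and $\eta>0$, this algorithm draws $g_t\sim N(0,I_m)$ and predicts
$$x_t\in\operatorname*{argmin}_{x\in\mathcal X}\ f_{1:t-1}(x)-\eta^{-1}\langle g_t,\phi(x)\rangle. \tag{1}$$
When $\phi$ is linear, this takes one optimization call per round.

### 2.1 Main Results

Below, $c,C>0$ are absolute constants, and $c_p,C_p>0$ depend only on $p$.

**Theorem 1 (Above the threshold).** *For every $p>1$ there is a compact boxed domain $\mathcal X\subset\ell^1$, with entropy exponent $p$ and effective dimension at most $2$, such that the following holds. For all $T\ge2$ and $Q\ge0$, every $Q$-call learner has expected regret at least*
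$$c_p\big(\log(T+Q)\big)^{-1/p}$$
*on some sequence of losses. If the conditions on the box and the effective dimension are dropped, such a domain exists for every $p>0$.*

**Theorem 2 (Up to the threshold).** *Let $\mathcal X$ be boxed, with entropy exponent $p\le1$. For a suitable linear $\phi$ and $\eta=T^{-1/2}$, the expected regret of Gaussian FTPL is at most $\frac{C}{1-p}T^{-1/2}$ if $p<1$, and at most $CT^{-1/4}$ if $p=1$.*

Following Agarwal et al. (2019), measure the cost of reaching regret $\epsilon$ by $T+Q$. Exponential weights on $\mathcal N_\epsilon$ reaches regret $O(\epsilon)$ at cost $\exp(O(\epsilon^{-p}))$ using only value calls. So Theorem 1 is tight, and the worst-case cost over boxed domains is as follows.

| Entropy exponent | $p<1$ | $p=1$ | $p>1$ |
|---|---|---|---|
| Cost of regret $\epsilon$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-4})$ | $\exp(\Theta(\epsilon^{-p}))$ |

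For $p<2$, Dudley's entropy bound shows that statistical learning needs only $O(\epsilon^{-2})$ samples and one optimization call. Thus for $1<p<2$ there is an exponential gap between online and statistical learning, even with exact, linearly perturbed optimization.

Next we consider $\mathbb R^d$, normalized so that the $\ell_\infty$ diameter is at most $1/d$. In this normalization the bound of Suggala and Netrapalli (2019) is $O(\sqrt{d/T})$.

**Theorem 3 (Finite dimensions).** *Let $1<p\le2$, $\kappa=\frac{p-1}{2(p+1)}$ and $d\ge3$. Consider domains in $\mathbb R^d$ with $\ell_\infty$ diameter at most $1/d$ and entropy exponent $p$.*

*(a) On every such domain, Gaussian FTPL with $\phi(x)=x$, and with $\eta$ depending only on $p,d,T$, has expected regret at most*
$$C_p\,e^{C\sqrt{\log d\,\log\log d}}\ \sqrt{d^\kappa/T}.$$

*(b) Let $B\ge d$ be an integer with $\log B\le d^{2\kappa}/112^2$. There is such a domain on which, for all $T,Q\le B$, every $Q$-call learner has worst-case expected regret at least*
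$$c\,(\log B)^{-5/4}\min\big\{1,\sqrt{d^\kappa/T}\big\}.$$

Hence, for $d^\kappa\le T\le Q\le\exp(d^{o(1)})$, the optimal regret over this class of domains is $d^{\kappa/2+o(1)}T^{-1/2}$. One call per round attains it.

## 3 Background

In this section we describe the closest earlier results and the ideas that we borrow.

**Learning without a limit on calls.** Chaining bounds regret in terms of metric entropy (Rakhlin et al., 2015; Cesa-Bianchi et al., 2017). The following consequence is known. We include a short proof in Appendix A.

**Proposition 4.** *If $\mathcal X$ has diameter at most $1$ and entropy exponent $p<2$, some learner making finitely many value calls has expected regret at most $\frac{C}{2-p}T^{-1/2}$.*

**Upper bounds for FTPL.** The non-convex bounds of Agarwal et al. (2019) and Suggala and Netrapalli (2019) are polynomial in the ambient dimension. So are the curvature-adaptive bounds of Charikar et al. (2026). Hazan (Theorem 14.2) analyses Gaussian noise for non-convex losses that are Lipschitz in the Euclidean norm. For linear rewards, Negrea et al. (2026) bound the regret under any Gaussian covariance through the expected maximum of the noise.

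Our Corollary 10 is a statement of this type, and we claim no novelty for it. Its proof combines the smoothed potential of Abernethy et al. (2014) with the soft-maximum calculation that Chatterjee (2005) uses for the Sudakov–Fernique inequality. In the setting of Theorem 3 it gives only about $d^\kappa/\sqrt T$. The new ingredient that halves this exponent is Lemma 11.

**Oracle lower bounds.** Hazan and Koren (2016) prove an exponential lower bound for Lipschitz losses when the oracle accepts no perturbation. Linear perturbations defeat their instances, but we keep their plan of hiding good experts that surface one phase at a time. For transductive learning, Wu (2026) hides hypotheses behind a public set that outscores them on linear queries, and compares the learner with a reference execution. Lemma 7 uses a coupling of the same kind.

In Wu's work, and in lower bounds for projection-free learning (Weibel et al., 2026), the feasible set is unknown to the learner. Here it is public and only the losses are hidden. Our task is to build a public domain that neutralizes all linear perturbations while having small entropy at every scale.

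**The exponent one.** Entropy $\epsilon^{-1}$ in $L_1$ is the classical boundary for Gaussian processes indexed by sets (Dudley, 1999). Beyond such boundaries, empirical risk minimization can lose a polynomial factor in its rate (Birgé and Massart, 1993). In our problem the loss is exponential and applies to all algorithms.

## 4 Lower Bounds

In this section we prove Theorem 1 and Theorem 3(b). We begin with a sketch.

Take random points of $\{\pm1\}^n$ as experts, and replace each by a small Hamming ball. A radius of about $\sqrt n$ is negligible in the normalized $\ell_1$ distance. However, a linear function gains as much over such a ball as it varies between two typical experts. So among typical experts with equal past losses, the oracle prefers those with larger balls, whatever perturbation is used.

We arrange the experts in layers of decreasing radius, so that each layer conceals the later ones. A ball of radius $\sqrt n$ has entropy about $\sqrt n$ at scale $n^{-1/2}$, which corresponds to $p=1$. When $p>1$, there is room for about $n^\kappa$ layers.

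Fix integers $2\le n\le B$ and $J\ge1$, and a scale $a\in(0,1]$. Put
$$\Delta=\big\lceil6\sqrt{n\log B}\big\rceil,\qquad G=16B^4,\qquad N=2n^2JG,$$
and assume that $J\Delta\le n/16$. Then $N\le32B^7\le B^{12}$. The next lemma follows from a union bound, given in Appendix B.

**Lemma 5.** *There are $N$ codewords in $\{\pm1\}^n$ with the following properties.*

1. *Their pairwise Hamming distances are at least $n/4$.*
2. *For every $s\in\{0,\pm1\}^n$, fewer than $n$ codewords $z$ satisfy $|\langle s,z\rangle|>\Delta$.*

Given $\sigma\in\mathbb R^n$, order the coordinates by decreasing $|\sigma_i|$, breaking ties by index. Let $s^m$ be the vector that vanishes outside the first $m$ coordinates, and on them equals $1$ where $\sigma_i\ge0$ and $-1$ where $\sigma_i<0$. Then
$$\sigma=\sum_{m=1}^n\lambda_ms^m,\qquad\lambda_m\ge0,\qquad\sum_m\lambda_m=\|\sigma\|_\infty .$$
Call a codeword $z$ *typical for $\sigma$* if $|\langle s^m,z\rangle|\le\Delta$ for all $m$. By Lemma 5, fewer than $n^2$ codewords are atypical for any given $\sigma$.

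We use two versions of a neighbourhood $H(z,k)$.

- In the *ball version*, $H(z,k)$ is the Hamming ball of radius $k$ around $z$ in $\{\pm1\}^n$.
- In the *star version*, $H(z,k)=\{z\}\cup\{z\pm2ke_i:i\le n\}$. This version is needed only for the last sentence of Theorem 1.

Both lie within $\ell_1$ distance $2k$ of $z$.

**Lemma 6 (Shadowing).** *Let $z,z'$ be typical for $\sigma$, and let $k'\ge k+\Delta$. In either version,*
$$\max_{y\in H(z',k')}\langle\sigma,y\rangle\ \ge\ \max_{y\in H(z,k)}\langle\sigma,y\rangle .$$

*Proof.* In the ball version, every $y\in H(z,k)$ satisfies $\langle s^m,y\rangle\le\min\{m,\langle s^m,z\rangle+2k\}$. Flip the first $k$ coordinates, in the order above, on which $z$ differs from $s^n$, or all of them if there are fewer than $k$. The resulting $y$ gives equality for every $m$ at once. Therefore
$$\max_{y\in H(z,k)}\langle\sigma,y\rangle=\sum_m\lambda_m\min\{m,\langle s^m,z\rangle+2k\}.$$
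In the star version the maximum is $\langle\sigma,z\rangle+2k\|\sigma\|_\infty=\sum_m\lambda_m(\langle s^m,z\rangle+2k)$. In both cases the claim follows from
$$\langle s^m,z'\rangle+2k'\ \ge\ \Delta+2k\ \ge\ \langle s^m,z\rangle+2k.\qquad\blacksquare$$

**The gadget.** Split the codewords into $J$ *layers*, each layer into $G$ *groups*, and each group into two *halves* of $n^2$ codewords, labelled $+1$ and $-1$. The *cluster* of a codeword $z$ in layer $j$ is
$$\frac a{2n}\,H\big(z,(J-j)\Delta\big).$$
The gadget $\mathcal Z$ is the union of all clusters.

The centres of the clusters have norm $a/2$ and are at least $a/4$ apart. Each cluster has radius at most $aJ\Delta/n\le a/16$. So distinct clusters are at least $a/8$ apart, and all points of $\mathcal Z$ have norm between $a/8$ and $a$. In the ball version, $\mathcal Z$ lies in a cube of side $a/n$.

**Lemma 7 (Regret on the gadget).** *Let $\mathcal X$ be compact and countable. Suppose it contains a copy of $\mathcal Z$ supported on a block of $n$ coordinates, and all its other points vanish on that block. Suppose its enumeration lists the layers of $\mathcal Z$ in order. Then for $T,Q\le B$, every $Q$-call learner has expected regret at least $\frac a{64}\sqrt{\min\{J,T\}/T}$ on some sequence of losses.*

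*Proof.* Put $M=\min\{J,T\}$ and $h=a/16$. Split the rounds into consecutive epochs $E_1,\dots,E_M$, each of length at least $\lfloor T/M\rfloor\ge T/(2M)$.

*The losses.* In each layer $j\le M$, choose a *secret group* $I_j$ uniformly at random. Draw uniform signs $\xi_1,\dots,\xi_T$. All these choices are independent. Let $b_j$ be the sign of $\sum_{t\in E_j}\xi_t$, with $b_j=1$ if the sum is zero. For $t\in E_j$ define
$$f_t=\begin{cases}-h\,b\,\xi_t&\text{on the clusters of half }b\text{ of }I_j,\text{ for }b=\pm1,\\ -h\,b_j\,\xi_t&\text{on the clusters of }I_{j+1},\dots,I_M,\\ 0&\text{on the rest of }\mathcal X.\end{cases}$$
Each cluster is at distance at least $2h$ from the rest of $\mathcal X$, so $f_t$ is $1$-Lipschitz.

A point in half $b_M$ of $I_M$ has total loss $-h\sum_j|\sum_{t\in E_j}\xi_t|$. The expected absolute value of a sum of $k$ uniform signs is at least $\sqrt{k/2}$ (Szarek, 1976). Hence
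$$\mathbb E\min_xf_{1:T}(x)\le-\tfrac h2\sqrt{MT}. \tag{2}$$

*A reference run.* Let $U_j$ be the union of the clusters of $I_{j+1},\dots,I_M$. Let $f^{j}_i$ equal $0$ on $U_j$ and $f_i$ elsewhere. In the reference run, the learner uses the same random seed as in the real run, but all feedback during epoch $j$ is computed from the functions $f_i^{j}$.

Let $t\in E_j$. The functions $f_i^j$ with $i<t$ are determined by $I_1,\dots,I_j$ and $\xi_1,\dots,\xi_{t-1}$. In particular, they do not involve $b_j$. So the reference run up to its prediction $\bar x_t$ is determined by these variables and the seed. Also, $f_t^j$ is $\xi_t$ times a function determined by $I_j$. Therefore
$$\mathbb E f_t^{j}(\bar x_t)=0. \tag{3}$$

Say that an optimization call *touches* the codewords that are atypical for the restriction of its $\sigma$ to the block. A value call or a prediction touches the codeword whose cluster contains its point, if there is one. Let $\mathcal E$ be the event that, in some epoch $j$, the reference run touches a codeword of $I_{j+1},\dots,I_M$.

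The touches in epoch $j$ are independent of these groups, and there are at most $n^2(Q+T)$ touches in all. Thus
$$\mathbb P(\mathcal E)\le\frac{n^2(Q+T)}G\le\frac1{8B}. \tag{4}$$

*The two runs agree outside $\mathcal E$.* We argue by induction along the run. Value calls and predictions in epoch $j$ avoid $U_j$, so they receive the same feedback in both runs.

Consider an optimization call in epoch $j$, and let $x\in U_j$. The codeword of $x$ is typical, and it belongs to a layer after $j$. Every half in layer $j$ has $n^2$ codewords, so it contains a typical one. By Lemma 6, the clusters of *every* half in layer $j$ contain a point $x'$ with $\langle\sigma,x'\rangle\ge\langle\sigma,x\rangle$. This point precedes $x$ in the enumeration.

- For the real objective, take $x'$ in half $b_j$ of $I_j$. Then $f_i(x')=f_i(x)$ for all past rounds $i$, so $x$ is not the first minimizer.
- For the reference objective, take $x'$ in a group of layer $j$ other than $I_j$. Then $f_i^j(x')=0=f_i^j(x)$ for all $i$, so again $x$ is not the first minimizer.

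Both answers therefore lie in $\mathcal X\setminus U_j$, where the two objectives coincide. So the answers are equal.

*Conclusion.* The total losses in the two runs are equal outside $\mathcal E$, and differ by at most $2hT$ on $\mathcal E$. By (3) and (4), $\mathbb E\sum_tf_t(x_t)\ge-h/4$. Together with (2), this shows that the expected regret is at least $\frac h4\sqrt{M/T}$. Some fixed realization of the losses attains this bound. $\blacksquare$

**Lemma 8 (Entropy of the gadget).** *Suppose $a^{-p}\ge28\log B$. In the ball version, suppose also that $J\Delta\le n^{p/(p+1)}$. Then for every $\epsilon<a$, the gadget has an $\epsilon$-net of size at most $\exp(\epsilon^{-p}/2)$.*

*Proof.* In the star version, $|\mathcal Z|\le(2n+1)N\le B^{14}\le\exp(a^{-p}/2)$.

In the ball version, put $k=J\Delta$. If $\epsilon\ge ak/n$, the $N\le B^{12}$ centres form a net of the required size. If $\epsilon<ak/n$, use all of $\mathcal Z$. Each cluster has at most $(n+1)^k\le B^{2k}$ points, and $k\le(n/k)^p$ by assumption. So
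$$\log|\mathcal Z|\le14k\log B\le\tfrac12a^{-p}(n/k)^p\le\tfrac12\epsilon^{-p}.\qquad\blacksquare$$

**Proof of Theorem 1.** For the boxed domain, use the ball version and put $\theta=p/(p+1)$. For the last sentence of the theorem, use the star version and put $\theta=1$. In both cases $\theta>1/2$.

Let $m_0\ge2$ be large enough in terms of $p$. For $m\ge m_0$, let $\mathcal Z_m$ be the gadget with parameters
$$a_m=2^{-m},\qquad n_m=B_m=\big\lfloor\exp(a_m^{-p}/28)\big\rfloor,\qquad J_m=\big\lfloor n_m^\theta/(16\Delta_m)\big\rfloor .$$
Since $\Delta_m\le7\sqrt{n_m\log n_m}$ and $\theta>1/2$, there is $c'_p>0$ such that
$$\exp(c'_pa_m^{-p})\le J_m\le B_m\qquad\text{for all }m\ge m_0.$$
We also have $J_m\Delta_m\le n_m^\theta/16$, so Lemmas 7 and 8 apply.

Place the gadgets on disjoint blocks of coordinates. Reserve one more coordinate, with basis vector $e_0$, and set
$$\mathcal X=\{0,\tfrac12e_0\}\cup\bigcup_{m\ge m_0}\mathcal Z_m .$$
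Enumerate the two special points first, and then the gadgets in turn, each by layers. The gadgets are finite and shrink to $0$, so $\mathcal X$ is compact. In the ball version, $\mathcal X$ lies in a box whose longest edge is $1/2$ and whose edges sum to at most $1/2+\sum_ma_m\le1$. So it is boxed, with effective dimension at most $2$.

We next check the entropy.

- For $\epsilon\ge1/2$, the point $0$ is an $\epsilon$-net.
- For $a_{m_0}\le\epsilon<1/2$, the two special points form an $\epsilon$-net.
- For $\epsilon<a_{m_0}$, add the nets of Lemma 8 for the gadgets with $a_m>\epsilon$. The total size is at most $2+\log_2(1/\epsilon)\exp(\epsilon^{-p}/2)$, which is at most $\exp(\epsilon^{-p})$ when $m_0$ is large.

Finally, given $T$ and $Q$, take the least $m\ge m_0$ with $\exp(c'_pa_m^{-p})\ge T+Q$. Then $T,Q\le J_m\le B_m$, and Lemma 7 gives expected regret at least $a_m/64$. By minimality, either $m=m_0$ or $c'_p(2a_m)^{-p}<\log(T+Q)$. In both cases $a_m/64\ge c_p(\log(T+Q))^{-1/p}$. $\blacksquare$

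**Proof of Theorem 3(b).** Let $\mathcal X$ be a single gadget in the ball version, with
$$n=d,\qquad a=(28\log B)^{-1/p},\qquad J=\big\lfloor d^{p/(p+1)}/(16\Delta)\big\rfloor .$$
We have $\Delta\le7\sqrt{d\log B}$ and $\frac p{p+1}-\frac12=\kappa$. So the assumption on $B$ gives $J\ge1$ and $J\ge d^\kappa/(224\sqrt{\log B})$.

The gadget has $\ell_\infty$ diameter at most $1/d$ and $\ell_1$ diameter at most $a$. By Lemma 8, it has entropy exponent $p$. Since $a\ge1/(28\log B)$, Lemma 7 gives the stated bound. $\blacksquare$

## 5 Gaussian FTPL

In this section we prove Theorem 2 and Theorem 3(a). For a bounded set $U\subset\mathbb R^m$, let $w(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle$ be its Gaussian width. We use the standard truncated form of Dudley's inequality. If $U$ has Euclidean diameter at most $1$ and can be covered by $N(r)$ Euclidean balls of radius $r$, then for every $\tau\in[0,1]$,
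$$w(U)\le C\Big(\tau\sqrt m+\int_\tau^1\sqrt{\log N(r)}\,dr\Big). \tag{5}$$

Our first step bounds the regret by two widths. One pays for the noise, and the other controls stability.

**Lemma 9.** *Let $W,\epsilon\ge0$. Suppose that each $f_t$ is within $\epsilon$, in the supremum norm, of a continuous function $\tilde f_t$ with the following property. For every finite $Y\subseteq\mathcal X$ there is $\pi:Y\to\mathbb R^m$ with $w(\pi(Y))\le W$ and*
$$(\tilde f_t(x)-\tilde f_t(y))^2\le\langle\pi(x)-\pi(y),\phi(x)-\phi(y)\rangle\qquad\text{for all }x,y\in Y.$$
*Then the expected regret of (1) is at most $\frac{w(\phi(\mathcal X))}{\eta T}+\eta W+2\epsilon$.*

*Proof.* Define $\Psi(F)=\mathbb E\max_{x\in\mathcal X}\{\eta^{-1}\langle g,\phi(x)\rangle-F(x)\}$. Fix $t$, and write $F=f_{1:t-1}$ and $f=\tilde f_t$. For finite $Y$ and $\lambda>0$, let
$$\psi(s)=\frac1\lambda\,\mathbb E\log\sum_{x\in Y}\exp\Big(\lambda\big[\eta^{-1}\langle g,\phi(x)\rangle-F(x)-sf(x)\big]\Big).$$
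Given $g$, draw $x,y\in Y$ independently, with probabilities proportional to the summands. Differentiation in $s$ and Gaussian integration by parts give, respectively,
$$\psi''(s)=\frac\lambda2\,\mathbb E(f(x)-f(y))^2,\qquad\mathbb E\langle g,\pi(x)\rangle=\frac\lambda{2\eta}\,\mathbb E\langle\pi(x)-\pi(y),\phi(x)-\phi(y)\rangle .$$
Hence $\psi''(s)\le\eta\,\mathbb E\langle g,\pi(x)\rangle\le\eta W$, and so $\psi(1)+\psi(-1)\le2\psi(0)+\eta W$. Let $\lambda\to\infty$, and then let $Y$ increase to a dense subset of $\mathcal X$. We obtain
$$\Psi(F+f)+\Psi(F-f)\le2\Psi(F)+\eta W.$$

Evaluating the maximum at $x_t$ shows that $\Psi(F-f)\ge\Psi(F)+\mathbb Ef(x_t)$. Combine the last two inequalities and replace $f$ by $f_t$. This gives
$$\mathbb Ef_t(x_t)\le\Psi(f_{1:t-1})-\Psi(f_{1:t})+\eta W+2\epsilon .$$
Sum over $t$, and use $\Psi(0)=w(\phi(\mathcal X))/\eta$ and $\Psi(f_{1:T})\ge-\min_xf_{1:T}(x)$. $\blacksquare$

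**Corollary 10.** *Suppose $\|x-y\|_1\le\|\phi(x)-\phi(y)\|_2+\epsilon$ for all $x,y\in\mathcal X$. Then (1) with $\eta=T^{-1/2}$ has expected regret at most $2w(\phi(\mathcal X))/\sqrt T+2\epsilon$.*

*Proof.* Let $\tilde f_t(x)=\min_y\{f_t(y)+\|\phi(x)-\phi(y)\|_2\}$. Then $f_t-\epsilon\le\tilde f_t\le f_t$ and $|\tilde f_t(x)-\tilde f_t(y)|\le\|\phi(x)-\phi(y)\|_2$. Apply Lemma 9 with $\pi=\phi$. $\blacksquare$

For $\delta\in(0,1]$, let $S_\delta=\{\operatorname{sign}(z-z'):z,z'\in\mathcal N_\delta\}$, where signs are taken coordinatewise and $\operatorname{sign}(0)=0$. This set is symmetric, contains $0$, and satisfies $\log|S_\delta|\le2\delta^{-p}$. It defines a seminorm $|v|_\delta=\max_{s\in S_\delta}\langle s,v\rangle\le\|v\|_1$. Taking $z,z'$ within $\delta$ of $x,y$ shows that
$$|x-y|_\delta\ge\|x-y\|_1-4\delta\qquad\text{for all }x,y\in\mathcal X. \tag{6}$$

**Proof of Theorem 2.** Discard the coordinates with $D_i=0$, and give $\ell^\infty$ the inner product $(u,u')_D=\sum_iD_iu_iu'_i$. Let $u_1,\dots,u_m$ be an orthonormal basis of the span of $S_\delta$, and set $\phi(x)=(\langle u_k,x\rangle)_{k\le m}$. This map is linear and continuous on $\ell^1$, and
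$$\|\phi(v)\|_2=\max\{\langle u,v\rangle:u\in\operatorname{span}S_\delta,\ (u,u)_D\le1\}.$$

Let $v=x-y$ with $x,y\in\mathcal X$. Every $s\in S_\delta$ has $(s,s)_D\le1$, and $|v_i|\le D_i$ for all $i$. By (6) and the Cauchy–Schwarz inequality,
$$\|v\|_1-4\delta\ \le\ \|\phi(v)\|_2\ \le\ \Big(\sum_iv_i^2/D_i\Big)^{1/2}\le\ \|v\|_1^{1/2}.$$
So Corollary 10 applies with $\epsilon=4\delta$. Moreover, $\phi(\mathcal X)$ has diameter at most $1$ and satisfies $\log N(r)\le r^{-2p}$.

If $p<1$, inequality (5) with $\tau=0$ gives $w(\phi(\mathcal X))\le C/(1-p)$, and we take $\delta=T^{-1/2}$. If $p=1$, then $m\le e^{2/\delta}$. Inequality (5) with $\tau=e^{-1/\delta}$ gives $w(\phi(\mathcal X))\le C(1+1/\delta)$, and we take $\delta=T^{-1/4}$. $\blacksquare$

In the gadget of Section 4, the fine structure makes the noise expensive, although moving within a cluster hardly changes any Lipschitz loss. To match the lower bound, we need a map $\pi$ whose width is insensitive to such structure. The next lemma, proved in Appendix C, provides one.

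**Lemma 11 (A monotone map of small width).** *Let $d\ge3$, and let $\mathcal X\subset\mathbb R^d$ have $\ell_1$ diameter at most $1$ and entropy exponent $2$. For every finite $Y\subseteq\mathcal X$ there is $\pi:Y\to\mathbb R^d$ such that*
$$\langle\pi(x)-\pi(y),x-y\rangle\ge\|x-y\|_1^2\quad\text{for all }x,y\in Y,\qquad w(\pi(Y))\le\sqrt d\,e^{C\sqrt{\log d\,\log\log d}}.$$

**Proof of Theorem 3(a).** Put $\rho=d^{-1/(p+1)}=d^{\kappa-1/2}$. For $x,y\in\mathcal X$ we have $d\|x-y\|_2^2\le\|x-y\|_1$. So the set $\sqrt d\,\mathcal N_\rho$ has Euclidean diameter at most $1$ and satisfies $\log N(r)\le\min\{r^{-2p},\rho^{-p}\}$. By (5), its width is at most $C_p\rho^{(1-p)/2}=C_pd^\kappa$. Hence
$$w(\mathcal X)\le w(\mathcal N_\rho)+\rho\,\mathbb E\|g\|_\infty\le V:=C_p\,d^{\kappa-1/2}\sqrt{\log d}.$$

Since $p\le2$, Lemma 11 applies. Let $W$ be its bound on the width. Lemma 9, with $\phi(x)=x$, $\tilde f_t=f_t$ and $\eta=\sqrt{V/(WT)}$, bounds the expected regret by $2\sqrt{VW/T}$. This is the stated bound. $\blacksquare$

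## 6 Conclusion

In this work, we located the point at which linear perturbations stop helping in online non-convex learning. On boxed domains of $\ell^1$, FTPL has a polynomial rate up to entropy exponent $1$. For larger exponents, enumerating a net is optimal in the worst case, up to the constant in the exponent. In finite dimensions, for $1<p\le2$, oracle efficiency costs a factor $d^{\frac{p-1}{4(p+1)}+o(1)}$ in the regret.

We have not determined whether the rate $T^{-1/4}$ at $p=1$ is optimal, or the finite-dimensional rate for $p>2$. Our hard domains are not convex, and it would be interesting to know whether convexity of the domain moves the threshold.

## Appendix A. Proof of Proposition 4

Let $Y=\mathcal N_\epsilon$ with $\epsilon=T^{-1/2}$. Restricting the comparator to $Y$ changes the regret by at most $\epsilon$. Choose $K$ so that distinct points of $Y$ are more than $2^{1-K}$ apart. For $1\le k\le K$, let $z_k(x)$ be a point of $\mathcal N_{2^{-k}}$ nearest to $x$. Using one coordinate for each pair $(k,z)$, define
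$$\phi(x)=\sum_{k=1}^K2^{2-k}\,e_{(k,z_k(x))}.$$

For distinct $x,y\in Y$, take $k$ with $2^{1-k}<\|x-y\|_1\le2^{2-k}$. Then $2\le k\le K$ and $z_k(x)\ne z_k(y)$, so $\|\phi(x)-\phi(y)\|_2\ge\|x-y\|_1$. Also,
$$w(\phi(Y))\le\sum_{k\ge1}2^{2-k}\sqrt{2\cdot2^{kp}}\le\frac C{2-p}.$$
Now apply Corollary 10 on $Y$. The map $\phi$ is not linear, so the learner computes (1) by making a value call at every point of $Y$. $\blacksquare$

## Appendix B. Proof of Lemma 5

Draw the codewords independently and uniformly. For a fixed $s$, Hoeffding's inequality gives
$$\mathbb P(|\langle s,z\rangle|>\Delta)\le2e^{-\Delta^2/(2n)}\le2B^{-18}.$$
Take a union bound over $s$ and over sets of $n$ codewords. The second property fails with probability at most
$$3^nN^n(2B^{-18})^n\le(192B^{-11})^n<\tfrac12.$$

Two codewords are at Hamming distance less than $n/4$ with probability at most $e^{-n/8}$. The assumption $\Delta\le n/16$ gives $n\ge96^2\log B$. So the first property fails with probability at most $B^{24}e^{-n/8}<\frac12$. $\blacksquare$

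## Appendix C. Proof of Lemma 11

We build a strongly convex function on $Y$ one scale at a time, and take $\pi$ to be its subgradient.

**Local functions.** Put $q=1+1/\log d$, $\Lambda=8e^2\log d$ and $r_0(v)=\Lambda\|v\|_q^2$. For $1<q\le2$, Ball et al. (1994) give
$$\tfrac12\big(\|u\|_q^2+\|u'\|_q^2\big)-\big\|\tfrac{u+u'}2\big\|_q^2\ge\tfrac{q-1}4\|u-u'\|_q^2 .$$
Since $\|v\|_q\le\|v\|_1\le e\|v\|_q$, it follows that
$$r_0(v)\le\Lambda\|v\|_1^2,\qquad\tfrac12\big(r_0(u)+r_0(u')\big)-r_0\big(\tfrac{u+u'}2\big)\ge2\|u-u'\|_1^2. \tag{7}$$
For $\delta\in(0,1]$, define
$$r_\delta(v)=\min\{r_0(u):|v-u|_\delta\le\delta\}.$$
This function is convex on $\mathbb R^d$, and $0\le r_\delta\le r_0$. We need two properties of a subgradient $\gamma\in\partial r_\delta(v)$, for $\delta\in[0,1]$.

*Curvature.* If $x,y\in\mathcal X$ and $\|y-x\|_1\ge12\delta$, then
$$r_\delta(v+y-x)-r_\delta(v)-\langle\gamma,y-x\rangle\ge\|y-x\|_1^2. \tag{8}$$
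To see this, put $v'=v+y-x$, and let $u,u'$ attain the minima for $v,v'$. If $\delta=0$, take $u=v$ and $u'=v'$. By (7),
$$r_\delta(v)+\tfrac12\langle\gamma,v'-v\rangle\le r_\delta\big(\tfrac{v+v'}2\big)\le r_0\big(\tfrac{u+u'}2\big)\le\tfrac12\big(r_\delta(v)+r_\delta(v')\big)-2\|u-u'\|_1^2 .$$
So the left side of (8) is at least $4\|u-u'\|_1^2$. This settles the case $\delta=0$. For $\delta>0$, inequality (6) gives
$$\|u-u'\|_1\ge|y-x|_\delta-2\delta\ge\|y-x\|_1-6\delta\ge\tfrac12\|y-x\|_1 .$$

*Width.* Let $\Gamma(\delta,\rho)$ be the set of all subgradients of $r_\delta$ at points $v$ with $\|v\|_1\le\rho$. Then
$$w(\Gamma(\delta,\rho))\le2\Lambda\sqrt d\,(\rho/\delta)^2\quad\text{for }\delta>0,\qquad w(\Gamma(0,\rho))\le2\Lambda\rho d. \tag{9}$$
The second bound holds because $\|\nabla r_0(v)\|_\infty\le2\Lambda\|v\|_1$.

For the first, let $|\zeta|_\delta\le\delta$. Then $v$ is feasible in the minimum defining $r_\delta(v+\zeta)$, so
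$$\langle\gamma,\zeta\rangle\le r_\delta(v+\zeta)-r_\delta(v)\le r_0(v)\le\Lambda\rho^2 .$$
By homogeneity, $\langle\gamma,\zeta\rangle\le(\Lambda\rho^2/\delta)|\zeta|_\delta$ for all $\zeta$. This means that $\gamma\in(\Lambda\rho^2/\delta)\operatorname{conv}(S_\delta)$. Finally, $w(S_\delta)\le\sqrt{2d\log|S_\delta|}\le2\sqrt d/\delta$.

**Passing to a finer scale.** Call a pair of maps $R:Y\to\mathbb R$ and $\pi:Y\to\mathbb R^d$ *$\rho$-good* if
$$R(y)-R(x)-\langle\pi(x),y-x\rangle\ge\|y-x\|_1^2$$
for all $x,y\in Y$ with $\|y-x\|_1\ge\rho$. Given a $\rho$-good pair with $\rho>0$, and given $\delta\in[0,1]$, define
$$R'(x)=\max_{z\in Y}\Big\{2\Lambda\big[R(z)+\langle\pi(z),x-z\rangle\big]+r_\delta(x-z)\Big\}.$$
For each $x\in Y$, pick a maximizer $z$ and a subgradient $\gamma\in\partial r_\delta(x-z)$. Set $\pi'(x)=2\Lambda\pi(z)+\gamma$.

Comparing the maximizer $z$ with the candidate $x$ gives
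$$2\Lambda\big[R(x)-R(z)-\langle\pi(z),x-z\rangle\big]\le r_\delta(x-z)\le\Lambda\|x-z\|_1^2 .$$
Since $(R,\pi)$ is $\rho$-good, this forces $\|x-z\|_1<\rho$. Therefore
$$w(\pi'(Y))\le2\Lambda\,w(\pi(Y))+w(\Gamma(\delta,\rho)). \tag{10}$$
Using the same $z$ as a candidate in the definition of $R'(y)$ gives
$$R'(y)-R'(x)-\langle\pi'(x),y-x\rangle\ge r_\delta(y-z)-r_\delta(x-z)-\langle\gamma,y-x\rangle .$$
By (8), the pair $(R',\pi')$ is $12\delta$-good.

**Iteration.** Let $m=\lceil\sqrt{\log d/\log\log d}\,\rceil$, $K=d^{1/m}$ and $\rho_k=2K^{-k}$. The zero pair is $\rho_0$-good, because $Y$ has diameter at most $1$. For $k=0,\dots,m-1$, apply the step above with $\rho=\rho_k$ and $\delta=\rho_{k+1}/12$. Then apply it once more with $\rho=\rho_m=2/d$ and $\delta=0$.

By (9) and (10), the widths satisfy $w_0=0$ and $w_{k+1}\le2\Lambda(w_k+144K^2\sqrt d)$ in each of these $m+1$ steps. So the final width is at most
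$$288K^2(2\Lambda)^{m+1}\sqrt d\le\sqrt d\,e^{C\sqrt{\log d\,\log\log d}}.$$
The final pair is $0$-good. Adding its inequalities for $(x,y)$ and $(y,x)$ gives $\langle\pi(x)-\pi(y),x-y\rangle\ge2\|x-y\|_1^2$. $\blacksquare$
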